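\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic Order Oracle with a fixed smoothing parameter:\\ arbitrary dynamics and the threshold $3+2\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basic algorithm for the Stochastic Order Oracle compares the points $x\pm\gamma\e$ for a uniformly random direction $\e$ and steps towards the better one. We ask what it converges to when $\gamma$ is fixed. With function values in place of comparisons, the mean dynamics is the gradient flow of a strongly convex function. With comparisons and small noise, it can approximate an arbitrary flow in dimension $d-2$, on smooth objectives in $\R^d$ whose condition number is arbitrarily close to one. It can approximate an arbitrary flow in dimension $d-1$ if and only if the condition number may exceed $3+2\sqrt2$. In particular, the iterates can approach a limit cycle almost surely from every starting point, and their Ruppert--Polyak average then has no $\sqrt k$ limit law around any centre. Convergence to a unique point is guaranteed at all noise levels exactly when $d=2$ and the condition number is at most $3+2\sqrt2$.
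\end{abstract}

\section{Introduction}

In many black-box problems, such as tuning a system from human feedback, one can find out which of two candidates is better but cannot measure either of them. The two candidates may also have to be noticeably different. It is then natural to keep their distance fixed and to remove the noise by decreasing the step size and averaging.

We study this procedure for the problem
\[
\min_{x\in\R^d}\{f(x)=\E_\xi f(x,\xi)\},
\]
where $f$ is $L$-smooth and $\mu$-strongly convex. The algorithm is due to Lobanov, Gasnikov and Krasnov~\cite{lobanov}. Smirnov et al.~\cite{smirnov} write it with a constant smoothing parameter $\gamma$ and study its Ruppert--Polyak average. Their analysis replaces each comparison by the sign of a directional derivative. This is exact for quadratics, but not for other objectives.

One would expect a constant $\gamma$ only to shift the limit. That is what happens when function values are available, because the mean of the two-point estimator is proportional to the gradient of a smoothed, still strongly convex, function~\cite{flaxman}. We show that taking the sign destroys this structure almost completely. The iterates still come within $O(\gamma)$ of the minimizer, but their behaviour there can be nearly arbitrary.

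\subsection{Our Contribution}
Let $d\ge2$, $\kappa=L/\mu>1$ and $\kappa_*=3+2\sqrt2$.
\begin{itemize}
\item We find the largest $m$ such that the mean dynamics can approximate every $m$-dimensional flow on a globally attracting region. It is $d-2$ for $\kappa\le\kappa_*$ and $d-1$ for $\kappa>\kappa_*$ (Theorem~\ref{t:univ}).
\item We construct objectives on which the iterates almost surely accumulate on a closed curve and averaging loses the rate $k^{-1/2}$. They exist for $d\ge4$ and every $\kappa>1$, and for $d=3$ and $\kappa>\kappa_*$ (Theorem~\ref{t:cycle}).
\item We prove convergence and asymptotic normality of the average when $d=2$ and $\kappa\le\kappa_*$, and also when the noise is large relative to $\gamma$ (Theorem~\ref{t:conv}). For every other pair $(d,\kappa)$, small noise allows any number of stable limits (Corollary~\ref{c:many}).
\end{itemize}

\subsection{Paper Organization}
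Section~\ref{s:main} introduces the algorithm and states the results, together with the lemmas they rest on. Section~\ref{s:ex} specializes them to quadratics and to low dimensions. All proofs are in the Appendix.

\subsection{Main assumptions and notations}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean. The unit sphere of $\R^d$ is $\Sp$, its uniform probability measure is $d\e$, and $c_d=\int|\ip{\e}{u}|\,d\e$ for any $u\in\Sp$. We write $B^m$ for the closed unit ball of $\R^m$ and $B_r$ for the closed ball of radius $r$ in $\R^d$. A prime on a vector field denotes its Jacobian. The minimizer of $f$ is $x^*$. The dimension $d\ge2$ and the numbers $0<\mu<L$ are fixed throughout.

\begin{assum}
The objective belongs to the class $\mathcal F$ of $C^2$ functions on $\R^d$ with $\mu I\preceq\nabla^2f\preceq LI$.
\end{assum}

\begin{assum}
We have $f(x,\xi)=f(x)+\Delta\ip{\xi}{x}$, where $\Delta>0$ is the noise level. The vector $\xi$ is spherically symmetric and $\|\xi\|\le1$. Its first coordinate has a density $p\in C^1(\R)$ with $p(0)>0$.
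\end{assum}

For example, $\xi$ may have any smooth radial density supported in the unit ball. The law of $\xi$ is given in advance, and our constructions work for each such law.

\subsection{Related Works}

The closest works are~\cite{lobanov,smirnov}, which build on Saha, Koren and Mansour~\cite{saha} and on Polyak and Juditsky~\cite{pj}. The current arXiv version of~\cite[Theorem 5.3]{lobanov} proves asymptotic normality around $x^*$ for the vanishing parameter $\gamma_k=\gamma_0/k$. Our results concern constant $\gamma$ and do not conflict with it.

For comparisons at a positive distance with a smooth link function, Lu et al.~\cite{lu} and Chen, Scheinberg and Xiong~\cite{chen} bound the difference between the mean step and a gradient. They derive regret and complexity bounds by making this bias small. We describe the dynamics inside the region that bias bounds leave undetermined. For a method that uses function values, Lauand and Meyn~\cite{lauand} prove stability of the mean flow when the perturbation is small. Theorem~\ref{t:conv}(b) is an analogue of their result, included for contrast.

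Embedding arbitrary dynamics in a restricted class of systems by adding a strongly contracting direction goes back to Smale~\cite{smale}. Related universality theorems are known for recurrent neural networks~\cite{funahashi} and for learning in games~\cite{andrade}. We use Smale's idea, and approximation by sums of sigmoids as in~\cite{funahashi}. The difficulty here is that the input and output weights of each sigmoid are tied together by the gradient of one well-conditioned convex function. This constraint produces the threshold $\kappa_*$. To pass from flows to iterates we use theorems of Bena\"im~\cite{benaim} and Pemantle~\cite{pemantle}.

\section{Algorithm and Convergence Results}\label{s:main}

\subsection{Stochastic Order Oracle}

The oracle returns $\phi(x,y,\xi)=\sign[f(x,\xi)-f(y,\xi)]$. The algorithm and its average are
\begin{equation}\label{alg}
x_{k+1}=x_k-\eta_k\,\phi(x_k+\gamma\e_k,x_k-\gamma\e_k,\xi_k)\,\e_k,\qquad \overline x_k=\frac1k\sum_{i=0}^{k-1}x_i .
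\end{equation}
Here $\gamma>0$ is constant, $\eta_k=\eta(k+1)^{-\theta}$ with $\eta>0$ and $1/2<\theta\le1$, the $\e_k$ are uniform on $\Sp$, the $\xi_k$ are copies of $\xi$, and all these variables are independent.

Put $G(t)=2\int_0^tp$. This function is odd, nondecreasing and $C^2$, and it equals $\sign t$ for $|t|\ge1$. The conditional mean of $x_{k+1}-x_k$ is $-\eta_kR(x_k)$, where
\begin{equation}\label{field}
R(x)=\int G\!\left(\frac{D(x,\e)}{\Delta}\right)\e\,d\e,\qquad D(x,\e)=\frac{f(x+\gamma\e)-f(x-\gamma\e)}{2\gamma}.
\end{equation}
We call $\dot x=-R(x)$ the \emph{mean flow}. The field $R$ is bounded, globally Lipschitz and $C^2$.

\subsection{Main Results}

\subsubsection{When the algorithm converges}

Convexity imposes the following constraints on the mean flow.

\begin{lem}\label{l:bound}
If $\|\nabla f(x)\|>L\gamma/c_d$, then $\ip{\nabla f(x)}{R(x)}>0$. Every orbit of the mean flow enters and stays in
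\[
\Omega=\{x: f(x)-f(x^*)\le L^2\gamma^2/(c_d^2\mu)\}.
\]
Almost surely, the iterates are bounded and their limit points lie in $\Omega$.
\end{lem}

\begin{lem}\label{l:trace}
For every $x$ we have $\tr R'(x)>0$. If $\kappa\le\kappa_*$, then also $(\tr R'(x))^2>\tr(R'(x)^2)$.
\end{lem}

The threshold has a geometric meaning. A symmetric matrix with spectrum in $[\mu,L]$ turns a vector by at most $\arcsin\frac{\kappa-1}{\kappa+1}$. Two such turns can exceed a right angle exactly when $\kappa>\kappa_*$.

\begin{teo}\label{t:conv}
There is a constant $C_0=C_0(d,\mu,L,p)$ with the following property. Suppose that either
\[
\text{\rm(a)}\ \ d=2\text{ and }\kappa\le\kappa_*,\qquad\text{or}\qquad\text{\rm(b)}\ \ \Delta\ge C_0\gamma .
\]
Then $R$ has exactly one zero $x_\gamma$, and $x_k\to x_\gamma$ almost surely for every $x_0$. If $\theta<1$, then $\sqrt k(\overline x_k-x_\gamma)$ converges in law to $\mathcal N(0,V)$, where
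\[
V=\tfrac1d\,J^{-1}J^{-T},\qquad J=R'(x_\gamma).
\]
\end{teo}

\subsubsection{Arbitrary dynamics}

Let $1\le m\le d$. Write points of $\R^d$ as $(s,\zeta)\in\R^m\times\R^{d-m}$, and put $\mathcal C=B^m\times B^{d-m}$. Let $\mathcal V_m$ be the set of $C^1$ vector fields $v$ on $B^m$ with $\ip{v(s)}{s}<0$ on the boundary, equipped with the $C^1$ topology. The boundary condition does not restrict the dynamics in the interior.

\begin{defn}\label{d:real}
A field $v\in\mathcal V_m$ is \emph{realizable} if there is $K>0$ such that for every $\epsilon>0$ there are an invertible matrix $T$ and numbers $\tau,c>0$ with the following property. Whenever $\Delta\le c\gamma$, there is $f\in\mathcal F\cap C^\infty$ with $x^*=0$ for which the field $W(z)=-\tau T^{-1}R(\Delta Tz)$ satisfies:
\begin{itemize}
\item[(i)] $W$ is within $\epsilon$ of $(s,\zeta)\mapsto(v(s),-K\zeta)$ in $C^1(\mathcal C)$;
\item[(ii)] every forward orbit of $W$ in $\R^d$ enters $\mathcal C$.
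\end{itemize}
\end{defn}

The flow of $W$ is the mean flow after a linear change of coordinates and of the time unit. Our main result is the following.

\begin{teo}\label{t:univ}
The realizable fields are dense in $\mathcal V_m$ if and only if
\begin{equation}\label{cond}
m\le d-2,\qquad\text{or}\qquad m=d-1\ \text{ and }\ \kappa>3+2\sqrt2 .
\end{equation}
\end{teo}

Necessity follows from Lemma~\ref{l:trace}. For sufficiency we view \eqref{field} as a neural network with one neuron for each direction. The even part of $f$ sets the weights, and a small odd part sets the biases.

Put $\delta=c_d\mu/10$. Call a pair $(\Phi,A)$ \emph{admissible} if $\Phi\in C^\infty(\R^d)$ is even, the eigenvalues of $\nabla^2\Phi$ stay in a compact subset of $(\mu,L)$, the matrix $A$ is symmetric with $\mu I\preceq A\preceq LI$, and $\|\nabla\Phi(u)-Au\|\le\delta$ for all $u$. A \emph{$\Phi$-network} is a finite sum
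\[
N(z)=\sum_i\psi_i\bigl(\ip{\nabla\Phi(\e_i)}{z}\bigr)\,\e_i
\]
with $\e_i\in\Sp$ and nondecreasing $\psi_i\in C^1(\R)$. The next lemma shows that mean fields approximate networks.

\begin{lem}\label{l:net}
Let $(\Phi,A)$ be admissible, let $r\ge1/L$, and let $N$ be a $\Phi$-network with $\ip{N(z)}{Az}>0$ for $\|z\|\ge r$. For every $\epsilon>0$ there are $\lambda,\rho,c>0$ such that, whenever $\Delta\le c\gamma$, there is $f\in\mathcal F\cap C^\infty$ with $x^*=0$ for which $\widetilde R(z)=\rho^{-1}R(\lambda\Delta z)$ satisfies
\begin{equation}\label{goal}
\|\widetilde R-N\|_{C^1(B_r)}<\epsilon,\qquad \ip{\widetilde R(z)}{Az}>0\quad\text{for all }\|z\|\ge r .
\end{equation}
\end{lem}

Networks, in turn, contain the required dynamics.

\begin{lem}\label{l:form}
Assume \eqref{cond}. Let $v(s)=\sum_{i=1}^nq_i(\ip{a_i}{s})\,b_i$, where $a_i,b_i\in\R^m$ and the $q_i\in C^\infty(\R)$ have bounded first derivatives. Then there are an admissible pair $(\Phi,A)$, a matrix $P$ for which $P^TAP$ is a positive multiple of $I$, and a smooth, globally Lipschitz field $Q=(Q_1,Q_2)$ on $\R^m\times\R^{d-m}$ with
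\begin{equation}\label{Q}
Q_1(s,0)=v(s),\qquad Q_2(s,0)=0,\qquad \partial_\zeta Q_2(s,0)=0,
\end{equation}
such that for every sufficiently large $K$ some $\Phi$-network $N$ satisfies
\[
-P^{-1}N\bigl(P(s,\zeta)\bigr)=Q(s,\zeta)-(0,K\zeta)\qquad\text{for all }(s,\zeta).
\]
\end{lem}

\subsubsection{Consequences for Ruppert--Polyak averaging}

The case $m=1$ of Theorem~\ref{t:univ} shows that neither condition in Theorem~\ref{t:conv}(a) can be relaxed.

\begin{cor}\label{c:many}
Suppose $d\ge3$ or $\kappa>\kappa_*$, and let $n\ge2$. For all sufficiently small $\Delta/\gamma$ there is $f\in\mathcal F\cap C^\infty$ whose mean flow has $n$ distinct hyperbolic sinks. If $x_0$ is any one of them, then $x_k$ and $\overline x_k$ converge to $x_0$ with probability tending to one as $\eta\to0$.
\end{cor}

The case $m=2$ gives failure with probability one.

\begin{teo}\label{t:cycle}
Suppose $d\ge4$, or $d=3$ and $\kappa>\kappa_*$. For all sufficiently small $\Delta/\gamma$ there are $f\in\mathcal F\cap C^\infty$ and a simple closed curve $\Gamma$ such that, for every $x_0\in\R^d$, $\eta>0$ and $\theta\in(1/2,1]$:
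\begin{itemize}
\item[\rm(a)] almost surely, the set of limit points of $(x_k)$ is $\Gamma$;
\item[\rm(b)] there is no vector $u$, deterministic or random, with $k^{1-\theta}(\overline x_k-u)\to0$ in probability.
\end{itemize}
In particular, $\sqrt k(\overline x_k-u)$ is not bounded in probability for any $u$. For $\theta=1$ the averages do not converge in probability.
\end{teo}

\section{Examples}\label{s:ex}

\textbf{Quadratic objectives.} If $f$ is quadratic with Hessian $H$, then $D(x,\e)=\ip{\nabla f(x)}{\e}$ and $\gamma$ plays no role. Experiments on quadratics, such as those in~\cite{smirnov}, therefore cannot show the effects above. Here $x_\gamma=x^*$, and the formula in Theorem~\ref{t:conv} becomes
\[
J=\frac{2p(0)}{d\Delta}H,\qquad V=\frac{d\Delta^2}{4p(0)^2}H^{-2}.
\]
This is $c_d^{-2}$ times the covariance stated in~\cite{smirnov}. The direction $\phi\,\e$ has second moment $I/d$, whereas the computation there averages over $\e$ before taking the second moment.

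\medskip\noindent\textbf{General objectives.} The table lists behaviour that occurs at small noise. Each kind of failure also occurs in all higher dimensions.

\begin{center}
\begin{tabular}{lll}
\toprule
 & $1<\kappa\le3+2\sqrt2$ & $\kappa>3+2\sqrt2$\\
\midrule
$d=2$ & always one limit & several stable limits\\
$d=3$ & several stable limits & almost sure cycling\\
$d=4$ & almost sure cycling & horseshoes in the mean flow\\
$d=5$ & horseshoes in the mean flow & horseshoes in the mean flow\\
\bottomrule
\end{tabular}
\end{center}

The horseshoes come from Theorem~\ref{t:univ} with $m=3$, since hyperbolic sets persist under $C^1$-small perturbations~\cite{kh}. For $d=2$ the mean flow has no closed orbit at any $\kappa$, by Lemma~\ref{l:trace} and Bendixson's criterion.

\section{Conclusion}

With a fixed smoothing parameter, strong convexity confines the order-oracle algorithm to a neighbourhood of the minimizer, but it does not ensure convergence there. Any dynamics can be approximated using two extra dimensions, and one suffices exactly when $L/\mu>3+2\sqrt2$. Large noise rules this out, because it makes the mean response nearly linear.

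Our objectives depend on $\gamma$ and $\Delta$, and we have not estimated how small $\Delta/\gamma$ must be. Two further questions remain open:
\begin{itemize}
\item Can the iterates cycle when $d=3$ and $\kappa\le\kappa_*$?
\item Does Theorem~\ref{t:univ} have an analogue for the noiseless oracle, $\Delta=0$?
\end{itemize}

\appendix
\section{Appendix}

Write \eqref{alg} as $x_{k+1}=x_k-\eta_kR(x_k)+\eta_k\nu_k$, and let $\E_k$ denote expectation given $x_0,\dots,x_k$. Ties have probability zero, so
\begin{equation}\label{noise}
\E_k\nu_k=0,\qquad\|\nu_k\|\le2,\qquad\E_k\nu_k\nu_k^T=I/d-R(x_k)R(x_k)^T .
\end{equation}
Let $\varphi_t$ be the mean flow and $\Lambda$ the set of limit points of $(x_k)$. We use two known facts about recursions with our step sizes, bounded martingale-difference noise, and a bounded Lipschitz $C^2$ field.

\begin{itemize}
\item[(F1)] \cite[Propositions 4.1, 4.2, Theorems 5.7, 6.10]{benaim}. Suppose $(x_k)$ is almost surely bounded. Then, almost surely, $\Lambda$ is nonempty, compact and invariant, and if it meets the basin of an attractor, it lies in that attractor. Moreover, $\|x_{k'}-\varphi_t(x_k)\|\to0$ for each $t>0$, where $k'$ is the first index with $\eta_k+\dots+\eta_{k'-1}\ge t$.
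\item[(F2)] \cite[Theorem 1]{pemantle}, \cite[Theorem 2.2.4]{rt}. Suppose $R(u)=0$, the matrix $-R'(u)$ has an eigenvalue with positive real part, and the conditional covariance of the noise is uniformly positive definite near $u$. Then $\mathbb P(x_k\to u)=0$.
\end{itemize}
By \eqref{noise}, the covariance condition in (F2) holds at every zero of $R$.

\subsection{Proof of Lemma \ref{l:bound}}

Put $a=\ip{\nabla f(x)}{\e}$ and $b=L\gamma/2$. Smoothness gives $|D-a|\le b$. We claim that
\[
G(D/\Delta)\,a\ge G(b/\Delta)\,(|a|-2b).
\]
If $|a|\ge2b$, then $D$ has the sign of $a$ and $|D|\ge b$, which gives the claim. If $|a|<2b$ and $Da\ge0$, the left side is nonnegative and the right side is negative. If $Da<0$, then $|a|+|D|\le b$, so the left side is at least $-G(b/\Delta)|a|\ge G(b/\Delta)(|a|-2b)$. Integrating over $\e$,
\[
\ip{\nabla f(x)}{R(x)}\ge G(b/\Delta)\bigl(c_d\|\nabla f(x)\|-L\gamma\bigr),
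\]
and $G(b/\Delta)>0$. Since $\|\nabla f\|^2\ge2\mu(f-f(x^*))$, the function $f$ strictly decreases along the flow outside the interior of $\Omega$. So every orbit enters $\Omega$ and stays there, and $\Omega$ contains a global attractor.

Let $\chi$ be smooth and nondecreasing, zero on $f(\Omega)$, and of slope one for large arguments. Then $\mathcal E=\chi\circ f$ is nonnegative and coercive, has a bounded Hessian, and satisfies $\ip{\nabla\mathcal E}{R}\ge0$. Hence $\E_k\mathcal E(x_{k+1})\le\mathcal E(x_k)+C\eta_k^2$. By supermartingale convergence, $(x_k)$ is almost surely bounded. Now (F1) gives $\Lambda\subset\Omega$. \qed

\subsection{Proof of Lemma \ref{l:trace}}

Fix $x$ and put $\Phi_x(u)=[f(x+\gamma u)+f(x-\gamma u)]/(2\gamma^2)$. This is an even function in $\mathcal F$. With $g=\nabla\Phi_x$, differentiation of \eqref{field} gives
\begin{equation}\label{jac}
R'(x)=\int w(\e)\,\e\,g(\e)^T d\e,\qquad w(\e)=\frac2\Delta\,p\!\left(\frac{D(x,\e)}{\Delta}\right)\ge0 .
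\end{equation}
The function $D(x,\cdot)$ is odd and continuous, so it vanishes somewhere on $\Sp$. Thus $w>0$ on a nonempty open set. Since $g(0)=0$, we have $\ip{\e}{g(\e)}\ge\mu$, and $\tr R'(x)>0$ follows.

Now let $\kappa\le\kappa_*$. By \eqref{jac}, $(\tr R'(x))^2-\tr(R'(x)^2)$ equals
\[
\iint w(\e)w(\e')\Bigl[\ip{\e}{g(\e)}\ip{\e'}{g(\e')}-\ip{\e}{g(\e')}\ip{\e'}{g(\e)}\Bigr]d\e\,d\e' .
\]
It suffices to show that the bracket is positive for linearly independent $\e,\e'$. It depends only on the restriction of $\Phi_x$ to their span, so we may assume $d=2$. The bracket is then $\det(\e,\e')\det(g(\e),g(\e'))$.

Let $\e(t)=(\cos t,\sin t)$, and write $g=g(\e(t))$ and $H=\nabla^2\Phi_x(\e(t))$. Then
\begin{equation}\label{turn}
\det(g,\dot g)=\det(g,H\dot\e)=\det H\cdot\det(H^{-1}g,\dot\e)=\det H\cdot\ip{g}{H^{-1}\e}.
\end{equation}
If $\mu I\preceq S\preceq LI$, then $S\e$ lies in the closed disc $\mathcal D$ with centre $\frac{L+\mu}2\e$ and radius $\frac{L-\mu}2$. Every point of $\mathcal D$ makes an angle at most $\arcsin\frac{\kappa-1}{\kappa+1}\le\pi/4$ with $\e$. The same angle bound holds for $H^{-1}\e$, since $H^{-1}$ has spectrum in $[1/L,1/\mu]$. Also
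\[
g=\int_0^1\nabla^2\Phi_x(r\e)\,\e\,dr\in\mathcal D .
\]
If $g$ is interior to $\mathcal D$, its angle with $\e$ is less than $\pi/4$, so $\ip{g}{H^{-1}\e}>0$. Otherwise $g$ is an extreme point of $\mathcal D$, and the continuous integrand must be constant. Then $g=H\e$ and $\ip{g}{H^{-1}\e}=1$.

By \eqref{turn}, the argument of $g(\e(t))$ is strictly increasing. It stays within $\pi/4$ of $t$ and $g$ is odd, so it grows by exactly $\pi$ when $t$ does. Therefore $\det(g(\e),g(\e'))$ has the same nonzero sign as $\det(\e,\e')$. \qed

\subsection{Proof of Theorem \ref{t:conv}}

\subsubsection{Convergence}

In case (a), Lemma~\ref{l:trace} says that $R'$ has positive trace and determinant everywhere. Every zero is therefore a hyperbolic sink of the mean flow and has index $+1$. On a large circle around $x^*$ we have $\ip{R}{\nabla f}>0$ and $\ip{\nabla f}{x-x^*}>0$, so $R$ has degree one there. Hence there is exactly one zero $x_\gamma$. Forward orbits are bounded by Lemma~\ref{l:bound}, and Bendixson's criterion excludes closed orbits. By the Poincar\'e--Bendixson theorem, every $\omega$-limit set contains the sink $x_\gamma$. So every orbit converges to it.

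In case (b), the inequality $\|\nabla f\|^2\le2L(f-f(x^*))$ gives $|D|\le C_1\gamma$ on $\Omega\times\Sp$, with $C_1=C_1(d,\mu,L)$. Choose $C_0$ so that $|p(t)/p(0)-1|\le\mu/(2dL)$ for $|t|\le C_1/C_0$. By the divergence theorem, $\int\e\,g(\e)^Td\e$ is $1/d$ times the average of $\nabla^2\Phi_x$ over the unit ball. Since $\|g(\e)\|\le L$, formula \eqref{jac} gives
\[
\ip{R'(x)u}{u}\ge\frac{2p(0)}{\Delta}\Bigl(\frac\mu d-\frac{\mu}{2d}\Bigr)\|u\|^2,\qquad x\in\Omega .
\]
So the flow contracts the convex, forward invariant set $\Omega$ exponentially. By Lemma~\ref{l:bound} it again has a globally attracting hyperbolic sink $x_\gamma$.

In both cases (F1) gives $x_k\to x_\gamma$ almost surely.

\subsubsection{Asymptotic normality}

We follow Polyak and Juditsky~\cite{pj}. A hyperbolic sink has a positive definite quadratic Lyapunov function $\mathcal E$, centred at the sink, and a neighbourhood $U=\{\mathcal E\le\beta\}$ on which $\ip{\nabla\mathcal E}{R}\ge c\,\mathcal E$ with $c>0$. Hence
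\begin{equation}\label{lyap}
\E_k\mathcal E(x_{k+1})\le(1-c\eta_k)\mathcal E(x_k)+C\eta_k^2\qquad\text{if }x_k\in U .
\end{equation}
Put $y_k=x_k-x_\gamma$ and $\mathcal A_n=\{x_k\in U\text{ for all }k\ge n\}$. Then $\mathbb P(\mathcal A_n)\to1$. For fixed large $n$, the numbers $u_k=\E[\mathcal E(x_k);\,x_n,\dots,x_k\in U]$ satisfy $u_{k+1}\le(1-c\eta_k)u_k+C\eta_k^2$. As $\theta<1$, this gives $\E[\|y_k\|^2;\mathcal A_n]=O(k^{-\theta})$.

Since $R(x_i)=Jy_i+O(\|y_i\|^2)$,
\[
J\sum_{i<k}y_i=\sum_{i<k}\nu_i+\sum_{i<k}\frac{y_i-y_{i+1}}{\eta_i}+O\Bigl(\sum_{i<k}\|y_i\|^2\Bigr).
\]
On $\mathcal A_n$, the middle sum on the right has $L^1$ norm $O(k^{\theta/2})$ by summation by parts, and the last term has $L^1$ norm $O(k^{1-\theta})$. Both are $o(\sqrt k)$. By \eqref{noise} and the martingale central limit theorem, $k^{-1/2}\sum_{i<k}\nu_i$ converges in law to $\mathcal N(0,I/d)$. \qed

\subsection{Proof of Lemma \ref{l:net}}

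Write $g=\nabla\Phi$, so that $g$ is odd and $\|g(\e)\|\le L$ on $\Sp$. Put $r_1=Lr/\delta>r$, and $G_\lambda(t)=G(\lambda t)$ for $\lambda\ge1$. For all real $t$ and $a$,
\begin{equation}\label{crude}
G_\lambda(t)\,a\ge|a|-2|t-a|-2 .
\end{equation}
Indeed, if $|a|\ge|t-a|+1$ the left side equals $|a|$. Otherwise the bound $G_\lambda(t)a\ge-|a|$ suffices.

\subsubsection{Reduction to sigmoids}

Let $\psi\in C^1(\R)$ be nondecreasing and let $\mathcal I=[-Lr_1,Lr_1]$. Extend $\psi'|_{\mathcal I}$ to a continuous, compactly supported function $w\ge0$. On $\mathcal I$,
\[
\psi(t)=\psi_0+\frac12\int\sign(t-u)\,w(u)\,du
\]
for a constant $\psi_0$. Replace $\sign$ by $G_\lambda$. The value changes by $O(1/\lambda)$, and the derivative becomes the convolution of $w$ with $\lambda p(\lambda\,\cdot)$. So the result tends to $\psi$ in $C^1(\mathcal I)$ as $\lambda\to\infty$. For fixed $\lambda$, the Riemann sums of the new integral converge in $C^1(\mathcal I)$. The constant $\psi_0$ equals $|\psi_0|G_\lambda(t+b)$ on $\mathcal I$ for a suitable $b$.

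Applying this to each $\psi_i$ with a common $\lambda$, we approximate $N$ in $C^1(B_{r_1})$ by a finite sum
\[
N_1(z)=\sum_j\alpha_j\,G_\lambda\bigl(\ip{g(\e_j)}{z}+b_j\bigr)\e_j,\qquad \alpha_j>0 .
\]
After moving the $\e_j$ slightly, all the points $\pm\e_j$ are distinct. We take the approximation so close that
\begin{equation}\label{near}
\|N_1-N\|_{C^1(B_r)}<\epsilon,\qquad\ip{N_1(z)}{Az}>0\quad\text{for }r\le\|z\|\le r_1 .
\end{equation}

\subsubsection{Choice of the biases}

For a bounded odd function $h$ on $\Sp$, put
\[
N_h(z)=\int G_\lambda\bigl(\ip{g(\e)}{z}+h(\e)\bigr)\e\,d\e .
\]
We construct $h$ and $\rho$ such that $\rho^{-1}N_h$ satisfies \eqref{goal}.

For small $\rho$, let $U_j$ be the cap with centre $\e_j$ and measure $\rho\alpha_j/2$. The caps $\pm U_j$ are disjoint. Let $Z$ be the complement of their union. Lyapunov's convexity theorem, applied to the vector measure $\e\,d\e$ on the part of $Z$ in one hemisphere, gives an odd function $\varsigma:Z\to\{\pm1\}$ with $\int_Z\varsigma(\e)\,\e\,d\e=0$. Put $M=Lr+1$ and
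\[
h=\pm b_j\ \text{ on }\pm U_j,\qquad h=M\varsigma\ \text{ on }Z .
\]
The integrand of $N_h$ is even in $\e$. So the contribution of the caps, divided by $\rho$, tends to $N_1$ in $C^1(B_{r_1})$ as $\rho\to0$. For small $\rho$ it also satisfies \eqref{near}.

The contribution of $Z$ equals
\[
N_Z(z)=\int_Z\Bigl[G_\lambda\bigl(\ip{g(\e)}{z}+M\varsigma(\e)\bigr)-\varsigma(\e)\Bigr]\e\,d\e .
\]
The bracket is nonzero only if $|\ip{g(\e)}{z}|>Lr$, and then it has the sign of $\ip{g(\e)}{z}$. In particular, $N_Z=0$ on $B_r$. For $\|z\|\le r_1$ we have $|\ip{g(\e)}{z}-\ip{\e}{Az}|\le\delta r_1=Lr$, so a nonzero bracket also has the sign of $\ip{\e}{Az}$. Hence $\ip{N_Z(z)}{Az}\ge0$ on $B_{r_1}$.

It remains to consider $\|z\|\ge r_1$. Put $a=\ip{\e}{Az}$. Since $Lr\ge1$, we have $2M+2\le6Lr\le6\delta\|z\|$. By \eqref{crude}, the integrand of $\ip{N_h(z)}{Az}$ is at least $|a|-8\delta\|z\|$ on $Z$. On the caps it is at least $|a|-2L\|z\|$. As $\int|a|\,d\e=c_d\|Az\|\ge10\delta\|z\|$, we obtain
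\[
\ip{N_h(z)}{Az}\ge\Bigl(2\delta-2L\rho\sum_j\alpha_j\Bigr)\|z\|>0
\]
for small $\rho$. Fix such $\rho$ and $h$.

\subsubsection{Construction of the objective}

Put $\bar h=\sup|h|$ and $r_2=\max\{r,(\bar h+1)/\delta\}$. Convolution on the sphere approximates $h$ in $L^1$ by smooth odd functions $\tilde h$ with $|\tilde h|\le\bar h$. Since $G'$ and $G''$ are bounded, $N_{\tilde h}\to N_h$ in $C^1$. Fix $\tilde h$ such that $\rho^{-1}N_{\tilde h}$ satisfies \eqref{goal}, with the second inequality restricted to $r\le\|z\|\le r_2$. Extend $\tilde h$ to a smooth odd function on $\R^d$, bounded by $\bar h$ and supported in $\{1/2\le\|u\|\le2\}$. Define
\[
f(x)=\gamma^2\bigl[\Phi(x/\gamma)+\beta\,\tilde h(x/\gamma)\bigr],\qquad\beta=\lambda\Delta/\gamma .
\]
Then $\nabla f(0)=0$, and $f\in\mathcal F$ for small $\beta$. Since $\Phi$ is even and $\tilde h$ is odd, $R(\lambda\Delta z)=\int G_\lambda(t_\beta(z,\e))\,\e\,d\e$, where
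\[
t_\beta(z,\e)=\frac12\int_{-1}^1\ip{g(\e+u\beta z)}{z}\,du+\frac{\tilde h(\e+\beta z)+\tilde h(\e-\beta z)}2 .
\]
As $\beta\to0$, the function $t_\beta$ tends to $\ip{g(\e)}{z}+\tilde h(\e)$, together with its gradient in $z$, uniformly on $B_{r_2}\times\Sp$. Thus \eqref{goal} holds inside $B_{r_2}$ for all small $\beta$.

Finally, admissibility gives $|t_\beta(z,\e)-\ip{\e}{Az}|\le\delta\|z\|+\bar h$ for all $z$ and $\beta$. By \eqref{crude},
\[
\ip{R(\lambda\Delta z)}{Az}\ge8\delta\|z\|-2\bar h-2>0\qquad\text{for }\|z\|\ge r_2 .
\]
This proves \eqref{goal}. \qed

\subsection{Proof of Lemma \ref{l:form}}

We use two observations. First, positive factors can be absorbed into $\psi$. So for nondecreasing $\psi\in C^1(\R)$, the field $\psi(\ip{w}{z})\,u$ is a $\Phi$-network whenever $\nabla\Phi(u/\|u\|)$ is a positive multiple of $w$.

Second, gradients can be corrected at finitely many points. Suppose the points $\pm u_j$ are pairwise at distance at least $r$, and let $\|w_j\|\le\beta$. Let $\chi_0$ be a fixed smooth function supported in $B_{1/3}$ and equal to one near the origin. Then
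\begin{equation}\label{bump}
\Psi(u)=\sum_j\sum_\pm\chi_0\Bigl(\frac{\pm u-u_j}{r}\Bigr)\ip{w_j}{\pm u-u_j}
\end{equation}
is even, $\nabla\Psi(u_j)=w_j$, $\|\nabla\Psi\|=O(\beta)$ and $\|\nabla^2\Psi\|=O(\beta/r)$.

\subsubsection{The case $m\le d-2$}

Put $\ell=d-m\ge2$, $\alpha=(\mu+L)/2$, $A=\alpha I$ and $P=I$. For $1\le i\le n$ and each sign, let $\Sigma_i^\pm$ be the vertex set of a regular simplex inscribed in the unit sphere of $\R^\ell$. Each such set satisfies
\[
\sum_\omega\omega=0,\qquad\sum_\omega\omega\omega^T=\frac{\ell+1}{\ell}I .
\]
Because $\ell\ge2$, a simplex has no antipodal vertices. After generic rotations, no two of the $2n(\ell+1)$ vertices are equal or antipodal.

Replacing $(a_i,b_i,q_i(t))$ by $(\varepsilon a_i,\varepsilon b_i,q_i(t/\varepsilon)/\varepsilon)$ leaves $v$ unchanged. So we may assume that the $a_i$ and $b_i$ are as small as we wish. For $\omega\in\Sigma_i^\pm$ put
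\[
u_\omega=(\pm b_i,\omega),\qquad w_\omega=(a_i,\omega).
\]
The points $\pm u_\omega/\|u_\omega\|$ remain uniformly separated, while $w_\omega-u_\omega$ is arbitrarily small. By \eqref{bump} there is $\Phi(u)=\alpha\|u\|^2/2+\Psi(u)$ such that $(\Phi,A)$ is admissible and $\nabla\Phi(u_\omega/\|u_\omega\|)=\alpha w_\omega/\|u_\omega\|$. For every $C\ge\max_i\sup|q_i'|$, the field
\[
N(z)=\frac1{2(\ell+1)}\sum_{i,\pm}\ \sum_{\omega\in\Sigma_i^\pm}\Bigl(C\ip{w_\omega}{z}\mp q_i(\ip{w_\omega}{z})\Bigr)u_\omega
\]
is therefore a $\Phi$-network. At $z=(s,\zeta)$, the terms containing $C$ add up to $(0,K\zeta)$ with $K=nC/\ell$. The others add up to $-Q$, where
\[
Q(s,\zeta)=\frac1{2(\ell+1)}\sum_{i,\pm}\ \sum_{\omega\in\Sigma_i^\pm}q_i\bigl(\ip{a_i}{s}+\ip{\omega}{\zeta}\bigr)\,(b_i,\pm\omega).
\]
Thus $Q(s,0)=(v(s),0)$, and $\partial_\zeta Q_2(s,0)=\frac1{2\ell}\sum_{i,\pm}\pm q_i'(\ip{a_i}{s})I=0$.

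\subsubsection{The case $m=d-1$ and $\kappa>\kappa_*$}

Since $(2+\sqrt2)/(2-\sqrt2)=\kappa_*$, there is $\alpha>0$ with $\mu<(2-\sqrt2)\alpha$ and $(2+\sqrt2)\alpha<L$. Put
\[
A=\alpha\begin{pmatrix}1&1\\1&3\end{pmatrix}\oplus\alpha I_{d-2},\qquad
H=\alpha\begin{pmatrix}3&1\\1&1\end{pmatrix}\oplus\alpha I_{d-2}.
\]
Both matrices have extreme eigenvalues $(2\pm\sqrt2)\alpha$. If $\mathbf i,\mathbf j$ are the first two coordinate vectors, then
\[
w_0:=A\mathbf i=H\mathbf j .
\]

We first change the Hessian from $A$ to $H$ near $\pm\mathbf i$. Let $\chi:\R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. For large $M$ define
\[
\Psi_0(u)=\tfrac12\chi\bigl(M^{-1}\log\|u\|\bigr)\ip{(H-A)u}{u},\qquad
\Phi_1(u)=\tfrac12\ip{Au}{u}+\Psi_0(u-\mathbf i)+\Psi_0(u+\mathbf i).
\]
Uniformly in $u$, we have $\nabla\Psi_0=O(e^{-M})$ and $\nabla^2\Psi_0=\chi(M^{-1}\log\|u\|)(H-A)+O(1/M)$. So $\nabla^2\Phi_1$ is within $O(1/M)$ of a convex combination of $A$ and $H$. Fix $M$ such that $(\Phi_1,A)$ is admissible, with $\delta/2$ in place of $\delta$. Near $\mathbf i$ we have $\nabla\Phi_1(u)=w_0+H(u-\mathbf i)$.

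Since $\ip{A\mathbf i}{\mathbf i}=\alpha$, there is a matrix $P$ with last column $\mathbf i$ and $P^TAP=\alpha I$. By adding a term with $q_i=0$, we may assume $\sum_ia_i=0$. Put $\tilde a_i=P^{-T}(a_i,0)$ and $\tilde b_i=P(b_i,0)$. For small $\varepsilon>0$ let
\[
y_{2i-1}=(2i-1)\varepsilon\,\mathbf j,\qquad y_{2i}=2i\varepsilon\,\mathbf j+\varepsilon^2\tilde b_i,\qquad1\le i\le n .
\]
Then $\tilde b_i=\beta_{2i-1}y_{2i-1}+\beta_{2i}y_{2i}$ for some real numbers $\beta_l$.

The $4n$ unit vectors
\[
\frac{\mathbf i\pm y_l}{\|\mathbf i\pm y_l\|}=\mathbf i\pm l\varepsilon\,\mathbf j+O(\varepsilon^2)
\]
and their negatives are pairwise at distance at least $\varepsilon/2$. Because $H\mathbf j=w_0$, the gradient of $\Phi_1$ at these $4n$ points is $(1\pm l\varepsilon)w_0+O(\varepsilon^2)$. Use \eqref{bump} to correct it to
\[
(1\pm l\varepsilon)(w_0+\varepsilon^2\tilde a_i),\qquad l\in\{2i-1,2i\}.
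\]
The correction $\Psi$ has gradient $O(\varepsilon^2)$ and Hessian $O(\varepsilon)$. Fix $\varepsilon<1/(2n)$ so small that $(\Phi,A)$ is admissible, where $\Phi=\Phi_1+\Psi$.

For $z=P(s,\zeta)$ put $t_i=\ip{\varepsilon^{-2}w_0+\tilde a_i}{z}=\ip{a_i}{s}+\alpha\varepsilon^{-2}\zeta$. For every large $C$,
\[
N(z)=\sum_i\ \sum_{l\in\{2i-1,2i\}}\ \sum_\pm\Bigl(Ct_i\mp\tfrac12\beta_l\,q_i(t_i)\Bigr)(\mathbf i\pm y_l)
=4C\Bigl(\sum_it_i\Bigr)\mathbf i-\sum_iq_i(t_i)\,\tilde b_i
\]
is a $\Phi$-network. Since $\sum_it_i=n\alpha\varepsilon^{-2}\zeta$, the lemma holds with $K=4Cn\alpha\varepsilon^{-2}$ and $Q=(\sum_iq_i(t_i)b_i,\,0)$. \qed

\subsection{Proof of Theorem \ref{t:univ}}

\subsubsection{Necessity}

Let $v$ be realizable and put $S=v'(0)\oplus(-KI_{d-m})$. The matrix $W'(0)$ is similar to a negative multiple of $R'(0)$. Letting $\epsilon\to0$ and using Lemma~\ref{l:trace}, we get $\tr S\le0$. If $\kappa\le\kappa_*$, we also get $(\tr S)^2\ge\tr(S^2)$.

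Consider the fields with $a:=\tr v'(0)>0$ and $b:=\tr(v'(0)^2)>0$. They form an open subset of $\mathcal V_m$, which contains $(1-4\|s\|^2)s$. If $m=d$, none of them is realizable, because $\tr S=a$. If $m=d-1$, then $\tr S\le0$ forces $K\ge a$, and so
\[
(\tr S)^2-\tr(S^2)=a^2-2aK-b<0 .
\]
Hence none of them is realizable when $\kappa\le\kappa_*$.

\subsubsection{A dense class of fields}

We claim that every $v_0\in\mathcal V_m$ is a $C^1(B^m)$ limit of fields $v$ on $\R^m$ such that $v(s)+s$ is a trigonometric polynomial and, for some $c_0>0$,
\begin{equation}\label{inward}
\ip{v(s)}{s}\le-c_0\|s\|\qquad\text{for }\|s\|\ge1 .
\end{equation}
By polynomial approximation, we may assume that $v_0$ is smooth on $\R^m$. It points inward on a thin shell around the unit sphere. Let $\chi$ be a cutoff with values in $[0,1]$, equal to one on $B^m$ and to zero beyond this shell. Put $w=\chi\cdot(v_0+s)$. Then $-s+w=\chi v_0-(1-\chi)s$ satisfies \eqref{inward}. Extend $w$ periodically, with a period so large that the other copies of its support lie in $\{\|s\|>\sup\|w\|+2\}$. This preserves \eqref{inward}, possibly with a smaller $c_0$. The Fourier sums of the periodic extension converge to it uniformly in $C^1$, which proves the claim.

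\subsubsection{Realization}

We show that each such $v$ is realizable under \eqref{cond}. It has the form required in Lemma~\ref{l:form}. Take $\Phi,A,P,Q$ from that lemma, let $L_Q$ be a Lipschitz constant of $Q$, and fix $K\ge1+L_Q+L_Q^2/2$ large enough for the lemma to apply. Let $N$ be the corresponding network, and put $X=(X_1,X_2)=Q-(0,K\zeta)$. By \eqref{Q},
\begin{equation}\label{dissip}
\ip{X_1}{s}\le\ip{v(s)}{s}+L_Q\|s\|\|\zeta\|,\qquad\ip{X_2}{\zeta}\le-(K-L_Q)\|\zeta\|^2 .
\end{equation}
Since $v(s)+s$ is bounded, for $y=(s,\zeta)$ we get $\ip{X(y)}{y}\le-\frac12\|s\|^2+C\|s\|-\|\zeta\|^2$. So there is $r_0\ge2$ with $\ip{X(y)}{y}<0$ for $\|y\|\ge r_0$.

Let $\epsilon>0$, and put $S_\sigma(s,\zeta)=(s,\sigma\zeta)$. By \eqref{Q}, as $\sigma\to0$,
\[
S_\sigma^{-1}X(S_\sigma y)=\bigl(Q_1(s,\sigma\zeta),\ \sigma^{-1}Q_2(s,\sigma\zeta)-K\zeta\bigr)\longrightarrow(v(s),-K\zeta)\quad\text{in }C^1(\mathcal C).
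\]
Fix $\sigma\in(0,1]$ for which the error is less than $\epsilon/2$. Along any orbit of $X$, \eqref{dissip} gives $\zeta\to0$. By \eqref{inward} and \eqref{dissip}, $\|s\|$ then eventually stays below one. Thus every orbit of $X$ enters the interior of $S_\sigma\mathcal C$.

Note that $\ip{N(Py)}{APy}$ is a positive multiple of $-\ip{X(y)}{y}$. So Lemma~\ref{l:net} applies with any $r\ge1/L$ for which $PB_{r_0}$ lies in the interior of $B_r$. Put $\widetilde X(y)=-P^{-1}\widetilde R(Py)$. If the tolerance in that lemma is small enough, then the following hold.
\begin{itemize}
\item The field $W(y)=S_\sigma^{-1}\widetilde X(S_\sigma y)$ satisfies (i).
\item We have $\ip{\widetilde X(y)}{y}<0$ for all $\|y\|\ge r_0$. This follows from closeness to $X$ when $Py\in B_r$, and from \eqref{goal} otherwise. So every orbit of $\widetilde X$ enters $B_{r_0}$ and stays there.
\item Every orbit of $\widetilde X$ that starts in $B_{r_0}$ enters $S_\sigma\mathcal C$. This follows from the corresponding property of $X$, compactness of $B_{r_0}$, and continuous dependence of orbits on the field.
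\end{itemize}
The last two statements give (ii). Finally, $W$ has the form in Definition~\ref{d:real}, with $T=\lambda PS_\sigma$ and $\tau=\lambda/\rho$. \qed

\subsection{Proof of Corollary \ref{c:many}}

Condition \eqref{cond} holds for $m=1$. Hyperbolic sinks persist under $C^1$-small perturbations. So Theorem~\ref{t:univ} gives a realizable $v\in\mathcal V_1$ with $n$ of them, and for small $\epsilon$ the mean flow has $n$ of them too.

Let $x_0$ be such a sink, take $\mathcal E$ and $U=\{\mathcal E\le\beta\}$ as in \eqref{lyap}, and stop the process when it leaves $U$. For the stopped process, $\mathcal E(x_k)+C\sum_{i\ge k}\eta_i^2$ is a nonnegative supermartingale. The probability of ever leaving $U$ is therefore at most $C\beta^{-1}\sum_i\eta_i^2=O(\eta^2)$. On the complementary event, \eqref{lyap} shows that almost surely $\mathcal E(x_k)$ converges and $\sum_k\eta_k\mathcal E(x_k)<\infty$. Hence $x_k\to x_0$, and so $\overline x_k\to x_0$. \qed

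\subsection{Proof of Theorem \ref{t:cycle}}

\subsubsection{The limit set}

Condition \eqref{cond} holds for $m=2$. The field $(1-4\|s\|^2)s+(-s_2,s_1)$ in $\mathcal V_2$ has a hyperbolic source, and a hyperbolic closed orbit that attracts all other points of $B^2$. This phase portrait is structurally stable. By Theorem~\ref{t:univ}, some realizable $v$ has it too. Let $s_0$ be the source of $v$.

The field $(v(s),-K\zeta)$ has a hyperbolic saddle at $(s_0,0)$, and a hyperbolic closed orbit that attracts all points of $\mathcal C$ with $s\ne s_0$. By persistence of hyperbolic orbits, we can choose first $\beta>0$ and then $\epsilon<K\beta$ such that every field $W$ satisfying (i) has three properties:
\begin{itemize}
\item $W$ points strictly inward on the boundary of $\mathcal C$;
\item the only nonempty invariant subset of $U=\{\|s-s_0\|\le\beta,\ \|\zeta\|\le\beta\}$ is a single hyperbolic saddle;
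\item $W$ has an attracting closed orbit $\Gamma$ whose basin contains the compact set $\{(s,\zeta)\in\mathcal C:\|s-s_0\|\ge\beta\}$.
\end{itemize}
Take $f$ from Definition~\ref{d:real}, and work in the coordinates $x=\Delta Tz$. Neither $f$ nor $\Gamma$ depends on $x_0$, $\eta$ or $\theta$.

By (ii) and the first property, $\mathcal C$ contains a global attractor. So $\Lambda\subset\mathcal C$ almost surely, by Lemma~\ref{l:bound} and (F1). At a point of the invariant set $\Lambda$ where $\|\zeta\|$ is largest,
\[
0=\ip{\zeta}{\dot\zeta}\le-K\|\zeta\|^2+\epsilon\|\zeta\| .
\]
Hence $\|\zeta\|<\beta$ on $\Lambda$. If $\Lambda\subset U$, the iterates converge to the saddle, which has probability zero by (F2). Otherwise $\Lambda$ meets the basin of $\Gamma$, so $\Lambda\subset\Gamma$ by (F1). Invariance then gives $\Lambda=\Gamma$. This proves (a).

\subsubsection{The averages}

Suppose $k^{1-\theta}(\overline x_k-u)\to0$ in probability. Fix $a>0$ and put $n_k=\lceil ak^\theta\rceil$. Then
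\[
\frac1{n_k}\sum_{i=k}^{k+n_k-1}(x_i-u)=\frac{(k+n_k)(\overline x_{k+n_k}-u)-k(\overline x_k-u)}{n_k}\longrightarrow0
\]
in probability. Every $x_i$ in this sum is within $n_k\eta_k$ of $x_k$, and $n_k\eta_k\to a\eta$. Since $a$ is arbitrary, $x_k\to u$ in probability.

On the other hand, let $t$ be half the minimal period of $\Gamma$ under the mean flow. Then $\min_{x\in\Gamma}\|\varphi_t(x)-x\|>0$. By (a) and (F1), $\liminf_k\|x_{k'}-x_k\|>0$ almost surely. The indices $k'$ are deterministic, so this contradicts convergence in probability. This proves (b). The last assertions of the theorem follow because $0\le1-\theta<1/2$. \qed

\end{document}
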